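# A Cube-Root Law for Zero-Delay Transmission of Gaussian Sources with Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study zero-delay Joint Source-Channel Coding (JSCC) of a stationary $p$-dimensional Gaussian source over $p$ parallel memoryless Gaussian channels, with square-error distortion and average power $P$. Noiseless feedback may be immediate, delayed or absent. The source is assumed to have nonsingular innovations and prediction coefficients satisfying $\sum_j j\|F_j\|<\infty$.

We determine how fast the optimal distortion approaches the bound given by the nonanticipative Rate Distortion Function (RDF) as $P\to\infty$. Under an explicit matching condition, a linear code has relative excess distortion $O(1/P)$. In every other case, the least relative excess over all nonlinear, time-varying and randomized codes has exact order $(\log P/P)^{1/3}$, and this order is attained without feedback. The main step is a converse, which shows that a nearly optimal code must leave parts of the channel output space almost unused.

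For the scalar Gauss-Markov source with coefficient $\alpha\neq0$ and delayed or absent feedback, the prefactor in this law is $|\alpha|^{2/3}$ up to absolute constants, and the nonanticipative bound is unattainable at every positive power.

## I. Introduction

In zero-delay JSCC, an encoder observes source symbols $X_1,X_2,\ldots$ and at each time $t$ sends a symbol $A_t$ over a noisy channel. The decoder must produce a reproduction $Y_t$ of $X_t$ as soon as the channel output $B_t$ arrives.

The standard benchmark for such systems is the nonanticipative RDF [1], [2],

$$R^{na}(D)=\lim_{n\to\infty}\frac1n\inf I(X^n;Y^n).$$

The infimum is over reproduction distributions $\otimes_{t}P(dy_t|y^{t-1},x^t)$ with $\frac1n\sum_t\mathbb E|X_t-Y_t|^2\le D$. By data processing, no zero-delay code for a memoryless channel of capacity $C(P)$ has distortion below

$$D^{na}(P)=\inf\{D: R^{na}(D)\le C(P)\}.\tag{I.1}$$

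Two classical systems meet this bound over the scalar Additive White Gaussian Noise (AWGN) channel.

*Example-IID:* An Independent Identically Distributed (IID) Gaussian source is scaled and sent uncoded [3], [4].

*Example-GM-FB:* A scalar Gauss-Markov source is sent with immediate noiseless feedback. The encoder transmits the scaled error of the decoder's prediction [1], [5], [6].

In this paper we ask what can be achieved when the source and the channel are not matched in this way. We give

**(a)** a zero-delay code without feedback whose distortion exceeds $D^{na}(P)$ by a fraction $O((\log P/P)^{1/3})$;

**(b)** a converse showing that no zero-delay code improves on this order, unless an explicit matching condition holds.

### A. Motivation

Stavrou, Kourtellaris and Charalambous [1] use the nonanticipative RDF to design zero-delay codes for Gaussian sources with memory, both with and without feedback. Their designs lead to two questions.

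The first concerns the absence of feedback. For $X_t=\alpha X_{t-1}+W_t$, with unit innovation and noise variances, their feedback design attains $D^{na}(P)=1/(1+P-\alpha^2)$. Their design without feedback has distortion $1/((1-\alpha^2)(1+P))$, which at high power is larger by the factor $1/(1-\alpha^2)$. How much of this loss is unavoidable?

The second concerns vector sources. The vector design in [1, Section V] meets capacity through a relation between the source eigenvalues and the noise variances. What is lost when this relation fails?

The bound (I.1) cannot answer either question. It depends on the channel only through its capacity, which feedback does not change.

### B. Summary of Main Results and Related Literature

**The Cube-Root Law.** Theorem II.5 treats every source satisfying Assumption II.1 and every feedback delay $\tau\in\{1,2,\ldots,\infty\}$, where $\tau=1$ is immediate feedback. The relative excess over $D^{na}(P)$ is $O(1/P)$ if two conditions hold:

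- the innovation eigenvalues are inversely proportional to the noise variances;
- the prediction coefficients vanish at all lags smaller than $\tau$.

Otherwise the relative excess is $\Theta((\log P/P)^{1/3})$. The constants in our upper and lower bounds do not coincide.

**JSCC Design without Feedback.** Optimal linear codes are studied in [7], [8], [9]. The question of the optimum over all delay-constrained codes is raised in [8], and that of the optimality of linear codes in [9]. For a scalar source with spectral density $S$, the formula in [8, Theorem 1] shows that linear time-invariant codes lose the factor $(\int\sqrt S)^2/\exp\int\log S$ at high power, where the integrals are normalized over frequency. Analog Matching [10] attains Shannon's bound by using lattices of growing dimension, and hence growing delay. Nonlinear zero-delay maps are optimized numerically in [11].

The code of Section III is built from familiar parts. It superimposes a quantizer index and an analog residual, as in hybrid digital-analog coding [12], [13], [14]. It predicts from quantized values so as to keep the channel input nearly Gaussian, an idea related to the precoder of [15].

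**Converse.** The main contribution is the lower bound of Section IV. The threshold effect of discontinuous or folded analog maps was described by Shannon [16] and quantified by Ziv [17]. Generalized data processing gives other lower bounds for short codes [18], [19]. We are not aware of an earlier converse that identifies the rate of approach to the information bound in the present problem.

Our proof writes the excess cost as a relative entropy, which is a quantitative form of the matching conditions of [4]. It then balances a bulk cost against an interface cost. Balances of this kind are well known in the study of elastic microstructure [20].

**Examples.** Section V treats the scalar Gauss-Markov source and the stable, nonsingular case of the partially observed source of [1]. For the former, with $\alpha\ne0$, we also prove that $D^{na}(P)$ is unattainable at every $P>0$ when $\tau\ge2$.

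## II. Nonanticipative Codes and the Main Theorem

In this section, we define the coding problem and state the main theorem. Logarithms are natural, $|\cdot|$ is the Euclidean norm, and $\mathbb D(\cdot\|\cdot)$ is relative entropy. For a positive definite matrix $\Sigma$, we write $\|x\|_\Sigma=(x^{T}\Sigma^{-1}x)^{1/2}$ and $\mu_\Sigma=N(0,\Sigma)$.

### A. Source, Channel and Codes

**Assumption II.1** (Source). The source $\{X_t:t\in\mathbb Z\}$ is a zero-mean stationary Gaussian process in $\mathbb R^p$ with

$$X_t=\sum_{j\ge1}F_jX_{t-j}+W_t,\qquad \sum_{j\ge1}j\|F_j\|<\infty .$$

The innovation $W_t\sim N(0,\Sigma)$ is independent of $\{X_s:s<t\}$, and $\Sigma$ is positive definite.

Transmission starts at time $1$, and $X^t=(X_1,\ldots,X_t)$. Let $T_t=\sum_{j\ge t}F_jX_{t-j}$ be the part of the predictor that involves times before $1$. Its $L^2$ norm is at most a constant times $\sum_{j\ge t}\|F_j\|$, so

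$$\sum_{t\ge1}\mathbb E|T_t|^2<\infty.\tag{II.1}$$

The channel is $B_t=A_t+V_t^c$. The noise is IID $N(0,Q)$ and independent of the source, with $Q=\mathrm{diag}(q_1,\ldots,q_p)$ and all $q_i>0$.

**Definition II.2** (Nonanticipative code with feedback delay $\tau$). A code consists of measurable maps

$$A_t=f_t(X^t,B^{t-\tau},U),\qquad Y_t=g_t(B^t,U),\qquad t\ge1,$$

where the shared randomness $U$ is independent of the source and the noise. The case $\tau=\infty$ means no feedback. Let $D_\tau(P)$ be the infimum of $\limsup_n\frac1n\sum_{t\le n}\mathbb E|X_t-Y_t|^2$ over codes with $\limsup_n\frac1n\sum_{t\le n}\mathbb E|A_t|^2\le P$.

**Normalization.** Put

$$\sigma^2=\frac{p\,(\det Q)^{1/p}}{P+\operatorname{tr}Q},\qquad D_0(P)=p\,(\det\Sigma)^{1/p}\sigma^2,\qquad \omega=\Big(\sigma^2\log\frac1{\sigma^2}\Big)^{1/3}.$$

For large $P$, the quantity $\omega$ has order $(\log P/P)^{1/3}$. Scale the source so that $\det\Sigma=1$, and multiply the channel input and output by $\sigma Q^{-1/2}$. With $\Gamma=(\det Q)^{1/p}Q^{-1}$, the channel and the power constraint become

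$$B_t=A_t+\sigma V_t,\quad V_t\sim N(0,I),\qquad \limsup_n\frac1n\sum_{t\le n}\mathbb E\|B_t\|_\Gamma^2\le p.\tag{II.2}$$

In these coordinates $\det\Sigma=\det\Gamma=1$ and $D_0=p\sigma^2$. We use them in all proofs except that of Appendix D.

**Lemma II.3** (The nonanticipative bound at high power). Under Assumption II.1,

$$D_0(P)\le D^{na}(P)\le D_0(P)\,(1+O(1/P)).$$

*Proof.* Water-filling gives $C(P)\le\frac p2\log\sigma^{-2}$, with equality for large $P$. The Shannon lower bound gives $R^{na}(D)\ge\frac p2\log(p/D)$. This proves the first inequality.

For the second, take $Y_t=X_t+\sqrt\delta\,N_t$, with $N_t$ IID $N(0,I)$ and independent of the source. For a constant $c$,

$$\mathbb E\Big\|Y_t-\sum_{j<t}F_jY_{t-j}\Big\|_\Sigma^2\le p(1+c\delta)+\mathbb E\|T_t\|_\Sigma^2 .$$

The Gaussian maximum entropy bound and (II.1) give $R^{na}(p\delta)\le\frac p2\log(c+1/\delta)$. Now choose $1/\delta=\sigma^{-2}-c$. ∎

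### B. The Cube-Root Law

**Definition II.4** (Matching). The source, the channel and the delay $\tau$ are *matched* if both of the following hold.

**(M1)** The eigenvalues $s_1,\ldots,s_p$ of $\Sigma$ can be ordered so that $s_1q_1=\cdots=s_pq_p$.

**(M2)** $F_j=0$ for $1\le j<\tau$.

After normalization, (M1) says that $\Sigma$ and $\Gamma$ have the same eigenvalues, counted with multiplicity.

**Theorem II.5** (Cube-root law). Suppose Assumption II.1 holds, and fix $Q$ and $\tau\in\{1,2,\ldots,\infty\}$.

**(1)** In the matched case, $D_\tau(P)/D^{na}(P)-1=O(1/P)$, and a linear code achieves this.

**(2)** In every other case, there are constants $c_1,c_2>0$, depending on the source and on $Q$, such that for all sufficiently large $P$,

$$c_1\Big(\frac{\log P}{P}\Big)^{1/3}\le\frac{D_\tau(P)}{D^{na}(P)}-1\le\frac{D_\infty(P)}{D^{na}(P)}-1\le c_2\Big(\frac{\log P}{P}\Big)^{1/3}.$$

*Proof.* By Lemma II.3, it suffices to prove the statements with $D_0$ in place of $D^{na}$. Clearly $D_0\le D^{na}\le D_\tau\le D_\infty$. The upper bounds are proved in Section III, and the lower bound in Section IV. ∎

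## III. JSCC Design Based on Symbol-by-Symbol Transmission

In this section, we construct the codes required by Theorem II.5.

### A. The Matched Case

By (M1), there is an orthogonal matrix $O$ with $O\Sigma O^T=\Gamma$. For a gain $\lambda\in(0,1]$, use the classical innovations code

$$M_t=\sum_{\tau\le j<t}F_jY_{t-j},\qquad A_t=\lambda O(X_t-M_t),\qquad Y_t=M_t+\lambda^{-1}O^TB_t .$$

The encoder can compute $M_t$ from $B^{t-\tau}$. The error is $Y_t-X_t=\sigma\lambda^{-1}O^TV_t$, and (M2) gives

$$X_t-M_t=W_t+T_t-\sigma\lambda^{-1}\sum_{j<t}F_jO^TV_{t-j}.$$

Hence $\mathbb E\|B_t\|_\Gamma^2\le\lambda^2p+\mathbb E\|T_t\|_\Sigma^2+pc\sigma^2$ for a constant $c$. The choice $\lambda^2=1-c\sigma^2$ satisfies (II.2). The distortion is $D_0/\lambda^2$, which proves Theorem II.5, (1).

### B. JSCC Design without Feedback

The first ingredient is a rearrangement of small cubes that carries $\mu_\Sigma$ approximately to $\mu_\Gamma$.

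**Lemma III.1** (Rearrangement of cubes). There are a bijection $\Pi_0$ of $\mathbb Z^p$ and a constant $c$, depending only on $\Sigma$ and $\Gamma$, with the following property. For $0<\Delta\le1$, define

$$\Pi(\Delta z+r)=\Delta\Pi_0(z)+r,\qquad z\in\mathbb Z^p,\quad r\in[-\Delta/2,\Delta/2)^p.$$

Then, for $W\sim N(0,\Sigma)$ and every $e\in\mathbb R^p$,

$$\mathbb E\|\Pi(W+e)\|_\Gamma^2\le p+c(\Delta^2+|e|^2).$$

*Proof.* See Appendix A. ∎

**Theorem III.2** (Achievability without feedback). Under Assumption II.1, $D_\infty(P)\le D_0(P)(1+O(\omega))$.

*Proof.* Fix $\beta>0$. Define the cell size, the guard width and the frame length by

$$\Delta=\beta\sqrt\omega,\qquad \zeta=2\omega^{3/2},\qquad m=\lceil1/\sigma\rceil .$$

The code restarts every $m$ symbols. By stationarity, it suffices to analyze the frame $t=1,\ldots,m$.

*Encoder.* Compute recursively

$$M_t=\sum_{j<t}F_j\hat X_{t-j},\qquad X_t-M_t=\Delta Z_t+r_t,\qquad \hat X_t=M_t+\Delta Z_t,$$

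where $Z_t\in\mathbb Z^p$ and $r_t\in[-\Delta/2,\Delta/2)^p$. Send $A_t=\lambda S_t$, where

$$S_t=(\Delta+2\zeta)\Pi_0(Z_t)+r_t .$$

Thus the rearranged cubes are separated by empty bands of width $2\zeta$.

*Power.* Since $\hat X_t=X_t-r_t$, we have

$$X_t-M_t=W_t+e_t,\qquad e_t=T_t+\sum_{j<t}F_jr_{t-j},\tag{III.1}$$

and $e_t$ is independent of $W_t$. Also,

$$S_t=(1+2\zeta/\Delta)\,\Pi(W_t+e_t)-(2\zeta/\Delta)\,r_t,\tag{III.2}$$

and the last term is $O(\zeta)$. Lemma III.1 and (II.1) therefore give

$$\frac1m\sum_{t\le m}\mathbb E\|S_t\|_\Gamma^2\le\bar S,\qquad p\le \bar S=p+O\Big(\Delta^2+\frac\zeta\Delta+\frac1m\Big)=p+O(\omega).$$

Take $\lambda^2=(p-\sigma^2\operatorname{tr}\Gamma^{-1})/\bar S=1-O(\omega)$. Then (II.2) holds.

*Decoder.* Write $B_t/\lambda=(\Delta+2\zeta)z+\tilde r_t$, where $(\Delta+2\zeta)z$ is a nearest point of the lattice $(\Delta+2\zeta)\mathbb Z^p$. Run the encoder's recursion for $\hat X_t$ with $\Pi_0^{-1}(z)$ in place of $Z_t$, and add $\tilde r_t$ to the result. Let $Y_t$ be the projection of this sum onto the ball of radius $\log(1/\sigma)$ centered at the origin.

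*Distortion.* Call the frame good if every coordinate of every $\sigma V_t/\lambda$, $t\le m$, has modulus less than $\zeta$. This event is independent of the source. Its complement has probability at most

$$2pm\,e^{-\lambda^2\zeta^2/(2\sigma^2)}=2pm\,\sigma^{4\lambda^2}=O(\sigma^3).$$

In a good frame all indices are decoded correctly, so the sum before projection is $X_t+\sigma V_t/\lambda$. If also $|X_t|\le\log(1/\sigma)$, projection does not increase the error.

In all cases the error is at most $|X_t|+\log(1/\sigma)$. The event $|X_t|>\log(1/\sigma)$ therefore contributes less than any fixed power of $\sigma$. It follows that

$$\mathbb E|X_t-Y_t|^2\le p\sigma^2/\lambda^2+O(\sigma^3\log^2(1/\sigma)),$$

and hence

$$\frac{D_\infty(P)}{D_0(P)}\le\frac{\bar S}{p}+o(\omega).\tag{III.3}$$

This proves the theorem. ∎

## IV. Converse Coding Theorem

In this section, we first bound the cost of an arbitrary code on a single block. We then apply this bound to successive blocks of a nonanticipative code.

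### A. A Single Block

Let $\Sigma$ and $\Gamma$ be any positive definite $d\times d$ matrices of determinant one. Let $X\sim N(0,\Sigma)$ and $V\sim N(0,I)$ be independent. For Borel maps $f,g:\mathbb R^d\to\mathbb R^d$, put $B=f(X)+\sigma V$ and

$$\varepsilon(f,g)=\frac12\Big(\mathbb E\|B\|_\Gamma^2+\frac{\mathbb E|X-g(B)|^2}{\sigma^2}\Big)-d,\qquad \varepsilon^*(\sigma)=\inf_{f,g}\varepsilon(f,g).$$

We measure the mismatch of $\Sigma$ and $\Gamma$ through the slopes of the two norms,

$$\varphi(x)=\big|\nabla\|x\|_\Sigma\big|,\qquad \psi(b)=\big|\nabla\|b\|_\Gamma\big|,\qquad x,b\ne0 .$$

**Lemma IV.1** (Separation of slopes). If $\Sigma$ and $\Gamma$ do not have the same eigenvalues, counted with multiplicity, then there are $\kappa,\gamma,\rho>0$ such that

$$\mu_\Sigma\{\varphi<\kappa\}+\mu_\Gamma\{\psi>\kappa+\gamma\}\ge1+\rho.\tag{IV.1}$$

*Proof.* See Appendix B. ∎

**Theorem IV.2** (Single-block converse). If (IV.1) holds, then

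$$\liminf_{\sigma\to0}\frac{\varepsilon^*(\sigma)}{\omega}\ge\frac{\rho^2}{2000}\Big(\frac{\gamma^2}{d}\Big)^{1/3}.$$

*Proof.* See Appendix C. ∎

The idea is as follows. A code of small cost $\varepsilon$ has three properties.

1. The difference $\|B\|_\Gamma-\|g(B)\|_\Sigma$ is typically $O(\sqrt\varepsilon)$.
2. Starting from a typical output, the decoder is almost nonexpanding over a distance $\ell$ of order $\sigma\sqrt{\log(1/\sigma)}$.
3. The set on which the output density is much smaller than that of $\mu_\Gamma$ has measure $O(\varepsilon)$.

By the second property and (IV.1), the difference in the first property grows steadily along suitable lines. To stay small, it must be reset at intervals of order $\sqrt\varepsilon$. Each reset requires an almost unused layer of width $\ell$. The third property then forces $\varepsilon\gtrsim\ell/\sqrt\varepsilon$, that is, $\varepsilon\gtrsim\ell^{2/3}$.

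### B. Infinite Horizon

We now prove the lower bound in Theorem II.5, (2). Let $\Sigma_k$ be the covariance of $(X_1,\ldots,X_k)$ given $\{X_s:s\le0\}$, and let $\Gamma_k=I_k\otimes\Gamma$. The conditionally centered block is the image of $(W_1,\ldots,W_k)$ under a unit lower triangular matrix. Hence $\det\Sigma_k=\det\Gamma_k=1$.

In the unmatched case, there is a finite $k\le\tau$ for which $\Sigma_k$ and $\Gamma_k$ have different eigenvalues. If (M1) fails, take $k=1$. Otherwise, let $j<\tau$ be the first lag with $F_j\ne0$, and take $k=j+1$. The centered block is then $(W_1,\ldots,W_j,\,W_{j+1}+F_jW_1)$, so

$$\operatorname{tr}\Sigma_k=k\operatorname{tr}\Sigma+\operatorname{tr}(F_j\Sigma F_j^T)>\operatorname{tr}\Gamma_k .$$

Fix a code and a time $t\ge0$. Condition on $U$, $\{X_s:s\le t\}$ and $V^t$. The next $k$ source symbols are Gaussian with a known mean and covariance $\Sigma_k$, and they are independent of the next $k$ noise vectors.

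Since $k\le\tau$, all feedback used during this block is determined by the conditioning. The block of channel inputs is therefore a function of the source block, and the block of reproductions is a function of the output block. Subtract the known mean, apply the definition of $\varepsilon^*$ for the pair $(\Sigma_k,\Gamma_k)$, and remove the conditioning. This gives

$$\sum_{i=1}^k\Big(\mathbb E\|B_{t+i}\|_\Gamma^2+\frac{\mathbb E|X_{t+i}-Y_{t+i}|^2}{\sigma^2}\Big)\ge2kp+2\varepsilon^*(\sigma).$$

Averaging over consecutive blocks and using (II.2), we obtain

$$\frac{D_\tau(P)}{D_0(P)}-1\ge\frac{2\varepsilon^*(\sigma)}{kp}.\tag{IV.2}$$

Lemma IV.1 and Theorem IV.2 complete the proof of Theorem II.5. ∎

**Remark IV.3** (Block codes). Causality within a block was not used above. Suppose the noise variances are equal, and the source is not IID with covariance proportional to $I$. Then $\Sigma_k\ne I=\Gamma_k$ for all large $k$. Taking $k$ to be a multiple of a given block length shows that a lower bound of order $(\log P/P)^{1/3}$ also holds for codes of any fixed block length without feedback. The encoder and decoder may use the whole current block and all earlier ones. The constant depends on the block length.

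## V. Examples

In this section, we specialize the results to the Gaussian sources considered in [1].

### A. Example 1: Scalar Gauss-Markov Source

Let $X_t=\alpha X_{t-1}+W_t$ with $0<|\alpha|<1$, and let the innovation and the channel noise have unit variance. It is known that $R^{na}(D)=\frac12\log(\alpha^2+1/D)$ for $0<D\le1/(1-\alpha^2)$, and that immediate feedback attains the resulting bound [1], [6]:

$$D_1(P)=D^{na}(P)=\frac1{1+P-\alpha^2}.$$

One extra step of feedback delay already produces a loss of the same order as removing feedback altogether.

**Theorem V.1** (Dependence on the correlation). There is an absolute constant $c_0>0$ with the following property. For every fixed $0<|\alpha|<1$ and $2\le\tau\le\infty$, the lower and upper limits of

$$\Big(\frac P{\log P}\Big)^{1/3}\Big(\frac{D_\tau(P)}{D^{na}(P)}-1\Big)$$

as $P\to\infty$ lie in the interval $[\,c_0|\alpha|^{2/3},\ 5|\alpha|^{2/3}\,]$.

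*Proof.* Here $\sigma^2=1/(1+P)$, so $\omega\sim(\log P/P)^{1/3}$.

For the upper bound, take $\Pi_0$ to be the identity. In (III.1) we have $|e_t|\le|\alpha|\Delta/2$ for $t\ge2$. By (III.2), we may take

$$\bar S=\Big(1+\frac{2\zeta}\Delta\Big)^2\Big(1+\frac{\alpha^2\Delta^2}4\Big)+o(\omega)=1+\Big(\frac8\beta+\frac{\alpha^2\beta^2}4\Big)\omega+o(\omega).$$

Choose $\beta=2|\alpha|^{-2/3}$ and apply (III.3).

For the lower bound, use (IV.2) with $k=2$. Then $\Gamma_2=I$ and $\psi\equiv1$. The eigenvalues of $\Sigma_2^{-1}$ are $1+\alpha^2/2\pm|\alpha|\sqrt{1+\alpha^2/4}$. Under $\mu_{\Sigma_2}$, the variable $\varphi^2$ therefore has the law of

$$1+\frac{\alpha^2}2+|\alpha|\sqrt{1+\frac{\alpha^2}4}\,\cos\vartheta,$$

with $\vartheta$ uniform on $[0,2\pi]$. The event $\cos\vartheta<-\sqrt3/2$ has probability $1/6$. On it, $\varphi^2<1-|\alpha|/3$, and hence $\varphi<1-|\alpha|/6$. Thus (IV.1) holds with $\kappa=1-|\alpha|/6$, $\gamma=|\alpha|/7$ and $\rho=1/6$. Theorem IV.2 gives the claim. ∎

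The loss is not confined to high power.

**Theorem V.2** (Strict loss at every power). If $0<|\alpha|<1$, $P>0$ and $2\le\tau\le\infty$, then $D_\tau(P)>D^{na}(P)$.

*Proof.* See Appendix D. ∎

### B. Example 2: Multidimensional Partially Observed Gaussian Source

Consider the stationary source

$$\mathsf Z_{t+1}=\mathsf A\mathsf Z_t+\mathsf B\mathsf W_t,\qquad X_t=\mathsf C\mathsf Z_t+\mathsf N\mathsf V_t .$$

Here $\{\mathsf W_t\}$ and $\{\mathsf V_t\}$ are independent standard Gaussian white noises, $\mathsf A$ is stable, and $\mathsf N\mathsf N^T$ is positive definite.

Let $\mathsf K$ and $\mathsf P$ be the gain and the error covariance of the steady-state Kalman predictor. Then $\mathsf A-\mathsf K\mathsf C$ is stable [21], and

$$F_j=\mathsf C(\mathsf A-\mathsf K\mathsf C)^{j-1}\mathsf K,\qquad \Sigma=\mathsf C\mathsf P\mathsf C^T+\mathsf N\mathsf N^T .$$

Thus Assumption II.1 holds, and Theorem II.5 gives the following cases.

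**(1)** *Immediate feedback.* The relative excess is $O(1/P)$ if $\Sigma$ satisfies (M1). Otherwise it is $\Theta((\log P/P)^{1/3})$.

**(2)** *No feedback, or $\tau$ larger than the state dimension.* By the Cayley-Hamilton theorem, (M2) forces every $F_j$ to vanish. Hence the relative excess is $\Theta((\log P/P)^{1/3})$ for every such source that is not IID, whatever the noise variances.

## VI. Conclusion

For Gaussian sources satisfying Assumption II.1, sent over memoryless Gaussian channels of the same dimension, the nonanticipative bound is approached in one of two ways. Matched systems have relative excess $O(1/P)$. All others have relative excess of exact order $(\log P/P)^{1/3}$, and for them feedback cannot improve the order.

The exact leading constant remains open. Our converse also does not cover a sliding decoding delay, in which $Y_t$ may depend on $B^{t+1}$ at every time $t$.

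## Appendix A: Proof of Lemma III.1

Enumerate $\mathbb Z^p$ as $z_1,z_2,\ldots$ in nondecreasing order of $\|\cdot\|_\Sigma$, and as $z_1',z_2',\ldots$ in nondecreasing order of $\|\cdot\|_\Gamma$. Set $\Pi_0(z_j)=z_j'$. Let $s_\Sigma$ and $s_\Gamma$ be the maxima of the two norms on $[-\frac12,\frac12]^p$.

The unit cubes centered at $z_1,\ldots,z_j$ lie in the $\Sigma$-ball of radius $R=\|z_j\|_\Sigma+s_\Sigma$. This ball therefore has volume at least $j$. The $\Gamma$-ball of radius $R$ has the same volume, and it is covered by unit cubes whose centers have $\Gamma$-norm at most $R+s_\Gamma$. Hence

$$\|z_j'\|_\Gamma\le\|z_j\|_\Sigma+s_\Sigma+s_\Gamma .$$

The same argument applies with the two norms exchanged. Thus, for all $x$,

$$\big|\,\|\Pi(x)\|_\Gamma-\|x\|_\Sigma\big|\le2(s_\Sigma+s_\Gamma)\Delta .$$

Put $s=\Delta+|e|$ and $L=\frac12(\|\Pi(W+e)\|_\Gamma^2-\|W\|_\Sigma^2)$. Then $|L|\le c's(s+|W|)$ for a constant $c'$. If $s>1$, this already gives $\mathbb EL=O(s^2)$.

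Suppose $s\le1$. The map $\Pi$ is a bijection preserving Lebesgue measure, and both determinants equal one. Therefore

$$\mathbb Ee^{-L}=(2\pi)^{-p/2}\int e^{-\|\Pi(w+e)\|_\Gamma^2/2}\,dw=1 .$$

It follows that

$$\mathbb EL=\mathbb E[L+e^{-L}-1]\le\tfrac12\mathbb E[L^2e^{|L|}]=O(s^2).$$

Since $\mathbb E\|W\|_\Sigma^2=p$, the lemma follows. ∎

## Appendix B: Proof of Lemma IV.1

Let $Z\sim N(0,I)$ and $\Theta=Z/|Z|$. Under $\mu_\Sigma$ and $\mu_\Gamma$, the slopes $\varphi$ and $\psi$ have the laws of $|\Sigma^{-1/2}\Theta|$ and $|\Gamma^{-1/2}\Theta|$. Denote their distribution functions by $F_\varphi$ and $F_\psi$.

Computing the volume of an ellipsoid in polar coordinates gives $\mathbb E|\Sigma^{-1/2}\Theta|^{-d}=\sqrt{\det\Sigma}=1$, and likewise for $\Gamma$. Hence

$$\int_0^\infty t^{-d-1}F_\varphi(t)\,dt=\int_0^\infty t^{-d-1}F_\psi(t)\,dt.\tag{B.1}$$

Suppose (IV.1) fails for all $\kappa,\gamma,\rho>0$. Then $\mu_\Sigma\{\varphi<\kappa\}\le F_\psi(\kappa+\gamma)$ for all $\kappa,\gamma>0$. Right continuity gives $F_\varphi\le F_\psi$, and (B.1) then gives $F_\varphi=F_\psi$.

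Since $|Z|$ is independent of $\Theta$, the variables $Z^T\Sigma^{-1}Z$ and $Z^T\Gamma^{-1}Z$ have the same law. Comparing Laplace transforms gives

$$\det(I+2s\Sigma^{-1})=\det(I+2s\Gamma^{-1}),\qquad s\ge0 .$$

Thus $\Sigma$ and $\Gamma$ have the same eigenvalues, contrary to the hypothesis. ∎

## Appendix C: Proof of Theorem IV.2

We use three standard inequalities [22]. If $\mathbb D(\mathbb P\|\mathbb Q)\le\varepsilon$, then

$$\sup_E|\mathbb P(E)-\mathbb Q(E)|\le\sqrt{\varepsilon/2},\qquad \int\big(\sqrt{d\mathbb P}-\sqrt{d\mathbb Q}\big)^2\le\varepsilon,\qquad \mathbb E_{\mathbb P}Z\le\varepsilon+\log\mathbb E_{\mathbb Q}e^{Z}.\tag{C.1}$$

The last holds for every $\mathbb P$-integrable $Z$.

**Step 1: The cost is a relative entropy.** Consider a code of finite cost. Regard

$$V=\frac{B-f(X)}\sigma,\qquad N=\frac{X-g(B)}\sigma,\qquad J=\|B\|_\Gamma^2-\|X\|_\Sigma^2$$

as functions of $(X,B)$. Let $\mathbb P$ be the true law of $(X,B)$, with expectation $\mathbb E$. Let $\mathbb Q$ be the law under which $B\sim\mu_\Gamma$ and $N\sim N(0,I)$ are independent.

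Both laws have positive densities, with the same normalizing constant. Their log-likelihood ratio is, at every point,

$$L=\log\frac{d\mathbb P}{d\mathbb Q}=\frac12\big(J+|N|^2-|V|^2\big).\tag{C.2}$$

Taking expectations gives $\varepsilon(f,g)=\mathbb D(\mathbb P\|\mathbb Q)\ge0$.

We may assume that the lower limit in the theorem is finite. Let $\theta$ be any larger number. Along a sequence $\sigma\to0$, there are codes with $\varepsilon(f,g)\le\varepsilon$, where we define

$$\varepsilon=\theta\omega,\qquad \ell=(\omega/2)^{3/2}=\frac\sigma2\sqrt{\log(1/\sigma)} .$$

All limits below are along this sequence, and implied constants do not depend on $\sigma$ or on the code. Note that $\sigma=o(\ell)$ and $\ell=o(\varepsilon)$. Note also that $\mathbb E|N|^2$ and $\mathbb E\|B\|_\Gamma^2$ are bounded.

The negative part of $L$ satisfies $\mathbb EL_-\le\mathbb E(e^{-L}-1)_+\le\sqrt{\varepsilon/2}$. Hence

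$$\mathbb E|L|\le\varepsilon+\sqrt{2\varepsilon}.\tag{C.3}$$

**Step 2: The two norms nearly agree.** Let $M$ be a common Lipschitz constant of $\|\cdot\|_\Sigma$ and $\|\cdot\|_\Gamma$. Define

$$H=\|B\|_\Gamma-\|X\|_\Sigma,\qquad H_f(x)=\|f(x)\|_\Gamma-\|x\|_\Sigma,\qquad H_g(b)=\|b\|_\Gamma-\|g(b)\|_\Sigma .$$

Then $|H-H_f(X)|\le M\sigma|V|$ and $|H-H_g(B)|\le M\sigma|N|$.

Let $\chi(s)$ be $s/\sqrt\sigma$ clipped to $[-1,1]$, and put $\chi_B=\chi(H_g(B))$. By (C.2),

$$\mathbb E[\chi_BJ]=2\mathbb E[\chi_BL]-\mathbb E[\chi_B(|N|^2-d)]+\mathbb E[\chi_B(|V|^2-d)].\tag{C.4}$$

The first term on the right is controlled by (C.3).

For the second term, $N$ is standard Gaussian and independent of $\chi_B$ under $\mathbb Q$. Therefore

$$\log\mathbb E_{\mathbb Q}e^{-s\chi_B(|N|^2-d)}\le2ds^2,\qquad 0<s\le1/4 .$$

The last inequality in (C.1), with $s=\sqrt{\varepsilon/(2d)}$, gives

$$-\mathbb E[\chi_B(|N|^2-d)]\le2\sqrt{2d\varepsilon}.$$

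For the third term, $V$ is independent of $X$ under $\mathbb P$, so $\mathbb E[\chi(H_f(X))(|V|^2-d)]=0$. Moreover,

$$|\chi_B-\chi(H_f(X))|\le M\sqrt\sigma\,(|V|+|N|).$$

By the Cauchy-Schwarz inequality, the third term is $O(\sqrt\sigma)$.

If $|H|\ge\sqrt\sigma+M\sigma|N|$, then $\chi_B$ is the sign of $H$. Hence, in all cases,

$$\chi_BH\ge|H|-2(\sqrt\sigma+M\sigma|N|).$$

Multiplying by $\|B\|_\Gamma+\|X\|_\Sigma$ and taking expectations gives $\mathbb E[\chi_BJ]\ge\mathbb E|J|-O(\sqrt\sigma)$. Since $\sigma=o(\varepsilon)$, these estimates and (C.4) show that, for small $\sigma$,

$$\mathbb E|J|\le6\sqrt{d\varepsilon}.\tag{C.5}$$

Set $a=768\rho^{-2}\sqrt{d\varepsilon}$. We have $|H|\le|J|/\|X\|_\Sigma$ and $\mathbb P\{\|X\|_\Sigma<\rho/8\}\le\rho/8$. Markov's inequality gives

$$\mathbb P\{|H|>a/2\}\le\frac\rho8+\frac{16\,\mathbb E|J|}{a\rho}\le\frac\rho4 .$$

Since $\sigma=o(a)$, it follows that

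$$\mathbb P\{|H_g(B)|>a\}\le\rho/4+o(1).\tag{C.6}$$

**Step 3: The decoder is almost nonexpanding at scale $\ell$.** For a unit vector $u$, put

$$\xi_u(b)=\big(|g(b+\ell u)-g(b)|-\ell\big)_+ .$$

Let $\Psi=|2L-J|^{1/2}$. Identity (C.2) gives, for all $(x,b)$,

$$|x-g(b)|\le|b-f(x)|+\sigma\Psi(x,b).$$

Applying this at $(X,B+\ell u)$ and using the triangle inequality, we get

$$\xi_u(B)\le\sigma\big(|N|+|V|+\Psi(X,B+\ell u)\big).$$

Shift the Gaussian noise by $su$, where $s=\ell/\sigma$. By the Cauchy-Schwarz inequality, (C.3) and (C.5),

$$\mathbb E\Psi(X,B+\ell u)=\mathbb E\big[\Psi(X,B)\,e^{s\langle u,V\rangle-s^2/2}\big]\le(\mathbb E\Psi^2)^{1/2}e^{s^2/2}=O(\varepsilon^{1/4}\sigma^{-1/8}).$$

The right side tends to zero, because $\varepsilon^{1/4}$ equals $\sigma^{1/6}$ up to a logarithmic factor. Thus

$$\mathbb E\xi_u(B)=O(\sigma).\tag{C.7}$$

**Step 4: The almost unused outputs have small measure.** Let $\mathsf p$ be the density of $B$ under $\mathbb P$, and let $\mathsf q$ be the density of $\mu_\Gamma$. Put

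$$G=\{b:\mathsf p(b)<\mathsf q(b)/4\}.$$

On $G$ we have $(\sqrt{\mathsf q}-\sqrt{\mathsf p})^2\ge\mathsf q/4$, and off $G$ we have $\mathsf q\le4\mathsf p$. Applying (C.1) to the laws of $B$, and using (C.7), we obtain

$$\mu_\Gamma(G)\le4\varepsilon,\qquad \int_{G^c}\xi_u\,d\mu_\Gamma=O(\sigma).\tag{C.8}$$

**Step 5: A lower bound on $\mu_\Gamma(G)$.** Define the open sets

$$\mathcal X=\{x\ne0:\varphi(x)<\kappa\},\qquad \mathcal B_u=\{b\ne0:\langle\nabla\|b\|_\Gamma,u\rangle>\kappa+\gamma\}.$$

The union of the sets $\mathcal B_u$ over unit vectors $u$ is $\{\psi>\kappa+\gamma\}$. By (IV.1), inner regularity and a partition of unity, there are finitely many unit vectors $u_i$ and Lipschitz functions $w,v_i:\mathbb R^d\to[0,1]$ such that

- $w$ has compact support in $\mathcal X$;
- $v_i$ has compact support in $\mathcal B_{u_i}$, and $v=\sum_iv_i\le1$;
- $\int w\,d\mu_\Sigma+\int v\,d\mu_\Gamma\ge1+3\rho/4$.

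These choices do not depend on $\sigma$ or on the code.

We have $\mathbb Ew(g(B))=\int w\,d\mu_\Sigma+O(\sigma)$, and the law of $B$ tends to $\mu_\Gamma$ in total variation. Use the inequality $wv\ge w+v-1$, together with (C.6) and $\mu_\Gamma(G)\to0$. This gives

$$\int_{G^c}w(g(b))\,v(b)\,\mathbf 1\{|H_g(b)|\le a\}\,\mu_\Gamma(db)\ge\rho/2-o(1).\tag{C.9}$$

Let $\Phi$ be the function that equals $0$ on $(-\infty,-2a]$, equals $1$ on $[2a,\infty)$, and is linear in between. Define the test functions

$$\Xi_i(b)=w(g(b))\,v_i(b)\,\Phi(H_g(b)).$$

They take values in $[0,1]$, and a translation by $\ell u_i$ changes $\mu_\Gamma$ by $O(\ell)$ in total variation. Therefore

$$\sum_i\int\big(\Xi_i(b+\ell u_i)-\Xi_i(b)\big)\,\mu_\Gamma(db)=O(\ell).\tag{C.10}$$

We now bound the integrand from below. Write $b'=b+\ell u_i$ and $\xi_i=\xi_{u_i}(b)$, so that $|g(b')-g(b)|\le\ell+\xi_i$.

Suppose $w(g(b))v_i(b)>0$. By convexity of the norm,

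$$\|b'\|_\Gamma-\|b\|_\Gamma\ge(\kappa+\gamma)\ell .$$

For small $\sigma$, the ball of radius $\ell$ about $g(b)$ lies in $\mathcal X$. Hence

$$\|g(b')\|_\Sigma-\|g(b)\|_\Sigma\le\kappa\ell+M\xi_i .$$

Thus $H_g(b')\ge H_g(b)+\gamma\ell-M\xi_i$. The function $\Phi$ is nondecreasing with Lipschitz constant $1/(4a)$, and $\gamma\ell\le a$ for small $\sigma$. Consequently,

$$\Phi(H_g(b'))-\Phi(H_g(b))\ge\frac{\gamma\ell}{4a}\mathbf 1\{|H_g(b)|\le a\}-\frac{M\xi_i}{4a}.$$

The factor $w(g(\cdot))v_i(\cdot)$ changes by $O(\ell+\xi_i)$ between $b$ and $b'$. So for every $b$, including those where this factor vanishes,

$$\Xi_i(b')-\Xi_i(b)\ge\frac{\gamma\ell}{4a}\,w(g(b))\,v_i(b)\,\mathbf 1\{|H_g(b)|\le a\}-O\Big(\ell+\frac{\xi_i}a\Big).\tag{C.11}$$

In (C.10), use (C.11) on $G^c$. On $G$, use instead

$$\sum_i\big(\Xi_i(b+\ell u_i)-\Xi_i(b)\big)\ge-\sum_i\Xi_i(b)\ge-1 .$$

By (C.8) and (C.9), the result is

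$$4\varepsilon\ge\mu_\Gamma(G)\ge\frac{\gamma\ell}{4a}\Big(\frac\rho2-o(1)\Big)-O\Big(\ell+\frac\sigma a\Big).$$

Multiply by $a/\ell$. Since $a\to0$ and $\sigma/\ell\to0$, we get $\varepsilon a/\ell\ge\gamma\rho/32-o(1)$. The left side equals the constant $768\rho^{-2}\sqrt d\,(2\theta)^{3/2}$. Hence

$$(2\theta)^{3/2}\ge\frac{\gamma\rho^3}{24576\sqrt d}.$$

Since $2\cdot24576^{2/3}<2000$, this gives $\theta\ge\rho^2(\gamma^2/d)^{1/3}/2000$. As $\theta$ was any number above the lower limit, the theorem follows. ∎

## Appendix D: Proof of Theorem V.2

We use the original channel $B_t=A_t+V_t$, with $V_t\sim N(0,1)$. Put

$$D=\frac1{1+P-\alpha^2},\qquad \Lambda=\alpha^2D+1=(1+P)D,\qquad \eta=\frac{\alpha^2D}\Lambda<1 .$$

Let $\phi_s$ be the density of $N(0,s)$, and let $h$ denote differential entropy.

Consider a code that meets the power constraint, and let $\mathcal G_t$ be the $\sigma$-algebra generated by $(U,B^t)$. We may assume $Y_t=\mathbb E[X_t|\mathcal G_t]$, including $Y_0=0$. Let $\bar D$ be the resulting distortion. Define

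$$E_t=X_t-Y_t,\qquad K_t=X_t-\alpha Y_{t-1}=\alpha E_{t-1}+W_t .$$

The second moments $\mathbb EE_t^2$ are bounded. Given $\mathcal G_{t-1}$, the variable $K_t$ has a positive density $\mathsf p_t$.

**Step 1: An information balance.** Define the averaged conditional relative entropies

$$\delta_t=\mathbb E\,\mathbb D(P_{E_t|\mathcal G_t}\|\phi_D),\qquad \delta_t'=\mathbb E\,\mathbb D(\mathsf p_t\|\phi_\Lambda),\qquad \beta_t=\mathbb E\,\mathbb D(P_{B_t|\mathcal G_{t-1}}\|\phi_{1+P}).$$

They are finite, since all second moments are finite and finitely many channel uses carry finite information.

The entropy power inequality, in the form given in [23], states that

$$h(\sqrt\eta\,S+\sqrt{1-\eta}\,S')\ge\eta\,h(S)+(1-\eta)\,h(S')$$

for independent $S,S'$ with finite variances and entropies. Apply it, given $\mathcal G_{t-1}$, to

$$\frac{K_t}{\sqrt\Lambda}=\operatorname{sign}(\alpha)\sqrt\eta\,\frac{E_{t-1}}{\sqrt D}+\sqrt{1-\eta}\,W_t .$$

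This gives $\delta_t'\le\eta\delta_{t-1}$.

Next, define

$$L_t'=\log\frac{\mathsf p_t(K_t)\phi_1(V_t)}{\phi_{1+P}(B_t)\phi_D(E_t)},\qquad L_t=L_t'-\log\frac{\mathsf p_t(K_t)}{\phi_\Lambda(K_t)} .$$

Given $\mathcal G_{t-1}$, the difference $K_t-E_t$ is a function of $B_t$. Integrating first over $B_t$ and then over $K_t$ therefore gives $\mathbb Ee^{-L_t'}=1$. By expanding the entropies and using data processing,

$$\mathbb EL_t'=\beta_t+\delta_t+I(A_t;B_t|\mathcal G_{t-1})-I(X_t;B_t|\mathcal G_{t-1})\ge\beta_t+\delta_t.\tag{D.1}$$

Since $\mathbb EL_t=\mathbb EL_t'-\delta_t'$, it follows that

$$\sum_{t\le n}\mathbb EL_t\ge(1-\eta)\sum_{t\le n}\mathbb EL_t'-\eta\delta_0 .$$

On the other hand,

$$2L_t=\frac{B_t^2}{1+P}+\frac{E_t^2}D-\frac{K_t^2}\Lambda-V_t^2.\tag{D.2}$$

Using $\mathbb EK_t^2=\alpha^2\mathbb EE_{t-1}^2+1$ and the power constraint, we obtain

$$(1-\eta)\limsup_n\frac1n\sum_{t\le n}\mathbb EL_t'\le\frac1{2\Lambda}\Big(\frac{\bar D}D-1\Big).\tag{D.3}$$

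**Step 2: Consequences of approaching the bound.** Suppose $D_\tau(P)\le D$. By (D.3), there is a sequence of codes and times $t\ge2$ along which

$$\mathbb EL_{t-1}'+\mathbb EL_t'+\mathbb EL_{t+1}'\to0 .$$

Let $s\in\{t,t+1\}$. By (D.1) and $\delta_s'\le\eta\delta_{s-1}$, the numbers $\beta_s,\delta_s,\delta_s'$ tend to zero. Thus $B_s$, $E_s$ and $K_s$ converge in law to $N(0,1+P)$, $N(0,D)$ and $N(0,\Lambda)$. Characteristic functions then show that $A_s$ converges in law to $N(0,P)$.

If $\mathbb Ee^{-Z}=1$ and $\mathbb EZ\to0$, then $\mathbb E[Z+e^{-Z}-1]\to0$, so $Z\to0$ in probability. This applies to $L_s'$ and to $L_s'-L_s$. Hence $L_s\to0$ in probability.

Rewrite (D.2) as

$$2L_s=J_s+\frac{E_s^2}D-\tilde V_s^2,\qquad J_s=\frac{A_s^2}P-\frac{K_s^2}\Lambda,\qquad \tilde V_s=\frac{A_s-PV_s}{\sqrt{P(1+P)}} .$$

The noise $V_s$ is independent of $(A_s,J_s)$. So for any $r,M>0$ there is a $c>0$ such that

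$$c\,\mathbb P\{J_s>2r,\ |A_s|\le M\}\le\mathbb P\{J_s>2r,\ \tilde V_s^2<r\}\le\mathbb P\{2L_s>r\}\to0 .$$

By tightness of $A_s$, the positive part of $J_s$ tends to zero in probability.

In any subsequential joint limit of $(A_s^2/P,\ K_s^2/\Lambda)$, the two coordinates have the same law, and the first is at most the second. They are therefore equal. We conclude that, in probability,

$$J_s\to0,\qquad E_s^2/D-\tilde V_s^2\to0.\tag{D.4}$$

**Step 3: Contradiction.** Pass to a subsequence along which $(A_t,V_t,E_t,W_{t+1},A_{t+1})$ converges in law to $(A,V,E,W,A')$.

Since $\tau\ge2$, the noise $V_t$ is independent of $(A_t,W_{t+1},A_{t+1})$. Hence $V$ is standard Gaussian and independent of $(A,W,A')$. By (D.4), almost surely,

$$(\alpha E+W)^2=\frac\Lambda P\,A'^2,\qquad E^2=\frac{D\,(A-PV)^2}{P(1+P)} .$$

Given $(A,W,A')$, the first equation leaves at most two values for $E$, because $\alpha\ne0$. The second then leaves at most four values for $V$. This contradicts the independence and Gaussianity of $V$. Therefore $D_\tau(P)>D$. ∎

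## References

[1] P. A. Stavrou, C. K. Kourtellaris and C. D. Charalambous, "Information nonanticipative rate distortion function and its applications," arXiv:1405.1593, 2014.

[2] A. K. Gorbunov and M. S. Pinsker, "Nonanticipatory and prognostic epsilon entropies and message generation rates," *Probl. Inf. Transm.*, vol. 9, 1973.

[3] T. J. Goblick, "Theoretical limitations on the transmission of data from analog sources," *IEEE Trans. Inf. Theory*, vol. 11, 1965.

[4] M. Gastpar, B. Rimoldi and M. Vetterli, "To code, or not to code: Lossy source-channel communication revisited," *IEEE Trans. Inf. Theory*, vol. 49, 2003.

[5] R. Bansal and T. Başar, "Simultaneous design of measurement and control strategies for stochastic systems with feedback," *Automatica*, vol. 25, 1989.

[6] S. Tatikonda, A. Sahai and S. Mitter, "Stochastic linear control over a communication channel," *IEEE Trans. Autom. Control*, vol. 49, 2004.

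[7] K.-H. Lee and D. P. Petersen, "Optimal linear coding for vector channels," *IEEE Trans. Commun.*, vol. 24, 1976.

[8] E. Johannesson, A. Rantzer, B. Bernhardsson and A. Ghulchak, "Optimal linear joint source-channel coding with delay constraint," arXiv:1203.6318, 2012.

[9] A. Gattami, "Kalman meets Shannon: Optimal linear estimation over Gaussian communication channels," arXiv:1404.4350, 2014.

[10] Y. Kochman and R. Zamir, "Analog matching of colored sources to colored channels," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[11] E. Akyol, K. B. Viswanatha, K. Rose and T. A. Ramstad, "On zero-delay source-channel coding," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[12] U. Mittal and N. Phamdo, "Hybrid digital-analog (HDA) joint source-channel codes for broadcasting and robust communications," *IEEE Trans. Inf. Theory*, vol. 48, 2002.

[13] M. Kleiner and B. Rimoldi, "Asymptotically optimal joint source-channel coding with minimal delay," arXiv:0904.1281, 2009.

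[14] P. A. Floor, A. N. Kim, N. Wernersson, T. A. Ramstad, M. Skoglund and I. Balasingham, "Zero-delay joint source-channel coding for a bivariate Gaussian on a Gaussian MAC," arXiv:1101.5716, 2011.

[15] R. Laroia, S. A. Tretter and N. Farvardin, "A simple and effective precoding scheme for noise whitening on intersymbol interference channels," *IEEE Trans. Commun.*, vol. 41, 1993.

[16] C. E. Shannon, "Communication in the presence of noise," *Proc. IRE*, vol. 37, 1949.

[17] J. Ziv, "The behavior of analog communication systems," *IEEE Trans. Inf. Theory*, vol. 16, 1970.

[18] J. Ziv and M. Zakai, "On functionals satisfying a data-processing theorem," *IEEE Trans. Inf. Theory*, vol. 19, 1973.

[19] A. Ingber, I. Leibowitz, R. Zamir and M. Feder, "Distortion lower bounds for finite dimensional joint source-channel coding," in *Proc. IEEE Int. Symp. Inf. Theory*, 2008.

[20] S. Müller, "Singular perturbations as a selection criterion for periodic minimizing sequences," *Calc. Var. Partial Differential Equations*, vol. 1, 1993.

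[21] B. D. O. Anderson and J. B. Moore, *Optimal Filtering*. Prentice-Hall, 1979.

[22] Y. Polyanskiy and Y. Wu, *Information Theory: From Coding to Learning*. Cambridge University Press, 2025.

[23] A. Dembo, T. M. Cover and J. A. Thomas, "Information theoretic inequalities," *IEEE Trans. Inf. Theory*, vol. 37, 1991.
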